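\documentclass{article}

\usepackage[paper=a4paper,left=3cm,right=3cm,top=4cm,bottom=4cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\SET}[1]{\left\{#1\right\}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Short Paths on Mixed-Integer and Disjunctive Hulls\\by the Shadow Vertex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
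Let $A \in \ZZ^{m \times n}$ have sub-determinants of absolute value at most~$\Delta$, and let $b \in \RR^m$. The polyhedron $\SET{x : Ax \leq b}$ is known to have diameter polynomial in~$n$ and~$\Delta$. We show that this does not depend on the feasible set being convex. The convex hull of an \emph{arbitrary} set of vertices of the arrangement of the hyperplanes $a_i^\T x = b_i$ has diameter $O(\Delta m^3 n^{5/2} \log^2(m\Delta))$, and the shadow vertex algorithm follows a path of this expected length. More generally, a polynomial bound holds for the hull of every bounded set that is defined from the inequalities $a_i^\T x \leq b_i$ and $a_i^\T x \geq b_i$ by conjunctions and disjunctions, with any subset of the variables required to be integral. The mixed-integer hull of every pointed polyhedron has diameter polynomial in~$n$ and~$\Delta$. None of these bounds depends on~$b$.

The linear dependence on~$\Delta$ is optimal: for arbitrary sets of vertices no bound of the form $m^{O(1)} \Delta^{1-\e}$ holds, and the diameter can be exponential in~$m$.
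\end{abstract}

\section{Introduction}

Let $A = [a_1, \ldots, a_m]^\T \in \ZZ^{m \times n}$ be a matrix of rank $n \geq 2$ without zero rows, and let $b \in \RR^m$. Joining the inequalities $a_i^\T x \leq b_i$ by ``and'' gives a polyhedron. We study the sets that arise if one may also reverse inequalities, join them by ``or'', and require some variables to be integral. Given two vertices of the convex hull~$Q$ of such a set, the task is to connect them by a short path along the edges of~$Q$. The \emph{diameter} of~$Q$ is the largest number of edges that any pair of vertices requires.

The hulls of mixed-integer programs and of disjunctive programs are of this form, and so are all lattice polytopes. Such a hull often has exponentially many facets, so even the polynomial Hirsch conjecture would give only an exponential bound on its diameter. We look for bounds that are polynomial in~$m$, $n$, and the largest absolute value~$\Delta$ of a sub-determinant of~$A$. They should depend neither on~$b$ nor on the size of the defining formula.

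\paragraph{Related work} For general polyhedra the diameter is known to be quasi-polynomial in the dimension and the number of facets~\cite{KalaiK92}. Polynomial bounds that apply to broad classes come mainly from two lines of work.

The first line restricts the \emph{facets}. Dyer and Frieze~\cite{DyerF94} bounded the diameter of $P = \SET{x : Ax \leq b}$ for totally unimodular~$A$, and Bonifas et al.~\cite{Bonifas14} proved the bound $O(\Delta^2 n^4 \log(n\Delta))$. Brunsch and R\"oglin~\cite{BrunschR13} introduced the parameter $\delta = \delta(A)$, the smallest sine of the angle between a row of~$A$ and a hyperplane that is spanned by other rows and does not contain it. They showed that a randomized shadow vertex algorithm finds a path of expected length $O(mn^2/\delta^2)$ on~$P$. This was extended to optimization in~\cite{EisenbrandV17, BrunschGR15}. Dadush and H\"ahnle~\cite{DadushH16} improved the bound to $O(\frac{n^2}{\delta} \log \frac{n}{\delta})$ and showed that it suffices for all normal cones to be wide. A change of coordinates makes the dependence on~$\Delta$ nearly linear~\cite{EkbataniNV22, Bludov25}. These results allow any right-hand side.

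The second line restricts the \emph{vertices}. Naddef~\cite{Naddef89} showed that $0/1$ polytopes have diameter at most~$n$. Kleinschmidt and Onn~\cite{KleinschmidtO92} proved the bound~$kn$ for polytopes with vertices in $\SET{0, \ldots, k}^n$. Pivot rules for these polytopes were given in~\cite{DelPiaM22, Black23}, and their randomly perturbed shadows were studied in~\cite{KelnerN07}. These results allow any subset of the grid.

The hulls considered here fall under neither line. Their normal cones can be very thin, as happens already for lattice polytopes in $[0,3]^n$~\cite{Black26}. At the same time a single coordinate of their vertices can take exponentially many values, spread over an arbitrarily large range. We know of no earlier bound that is polynomial in~$m$, $n$, and~$\Delta$ for mixed-integer or disjunctive hulls, even for $\Delta = 1$.

\paragraph{Our contribution} We allow any right-hand side and any subset at the same time. A \emph{vertex of the arrangement $(A,b)$} is a point that satisfies~$n$ linearly independent equations $a_i^\T x = b_i$. It does not have to satisfy $Ax \leq b$. The algorithm in the following theorems is described in Section~\ref{sec:algo}.

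\begin{theorem}
\label{thm:arrangement}
Let~$X$ be any nonempty set of vertices of the arrangement $(A,b)$. The shadow vertex algorithm connects any two vertices of $\conv(X)$ by a path of expected length
\[
  O\left( \frac{m^3 n^{3/2}}{\delta} \cdot \log^2(m\Delta) \right).
\]
After a linear change of coordinates the expected length is $O(\Delta m^3 n^{5/2} \log^2(m\Delta))$.
\end{theorem}

If~$X$ consists of the feasible vertices, then $\conv(X)$ is a polytope of the first line of work. If the hyperplanes form a grid, then it is a polytope of the second. Apart from the degree of the polynomial, Theorem~\ref{thm:arrangement} is therefore a common generalization of the results of Dyer and Frieze and of Kleinschmidt and Onn.

Next we add integer variables and unbounded sets. A \emph{cell} is a set of the form
\[
  C = \SET{x \in \RR^n : a_i^\T x \leq b_i \text{ for } i \in I, \ a_i^\T x \geq b_i \text{ for } i \in J}
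\]
with $I, J \subseteq \SET{1, \ldots, m}$. The unions of cells are exactly the sets that can be defined by conjunctions and disjunctions of these inequalities. For a set $S \subseteq \RR^n$ and $K \subseteq \SET{1, \ldots, n}$ let $S_K = \SET{x \in S : x_k \in \ZZ \text{ for all } k \in K}$. We call~$S$ \emph{confined} if, among the rows of~$A$ and the unit vectors, there are~$n$ linearly independent ones each of which is bounded on~$S$ from at least one side. Bounded sets, subsets of the nonnegative orthant, and the polyhedron~$P$ are confined.

\begin{theorem}
\label{thm:mixed}
Let~$S$ be a confined union of cells with $S_K \neq \emptyset$. Then the closed convex hull~$Q$ of~$S_K$ is a pointed polyhedron. After a linear change of coordinates, the shadow vertex algorithm connects any two vertices of~$Q$ by a path of expected length $O(\Delta^4 m^3 n^{13/2} \log^2(m\Delta))$. If~$S$ is bounded, then the expected length is $O(\Delta^3 m^3 n^{9/2} \log^2(m\Delta))$.
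\end{theorem}

\begin{corollary}
\label{cor:hull}
For every $b \in \RR^m$ and every set of integer variables, the mixed-integer hull of $\SET{x : Ax \leq b}$ has diameter bounded by a polynomial in~$n$ and~$\Delta$.
\end{corollary}

Theorem~\ref{thm:mixed} is new also for $\Delta = 1$. For example, job-shop schedules are defined by nonnegativity, difference constraints, and disjunctions of difference constraints~\cite{Balas85}. Their hull thus has diameter polynomial in the number of operations, for all real processing times. The same holds, in terms of the size of the network, for flows with minimum lot sizes, with conflicting arcs, or with a limit on the number of arcs in use.

For polyhedra with~$m$ facets it is open whether the polynomial dependence on~$\Delta$ and~$1/\delta$ is necessary. For hulls we settle this question.

\begin{theorem}
\label{thm:lower}
For all integers $k \geq 1$ and $q \geq 2$ there is an arrangement in dimension $n = kq + k + 1$ with $m = O(n)$, $\Delta \leq 4n^3 q (8q)^k$, and $1/\delta \leq 2n^2 q \Delta$, and a set~$X$ of its vertices such that $\conv(X)$ has diameter at least~$q^k$.
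\end{theorem}

For $q = 2$ the diameter is~$2^{\Omega(m)}$, so there is no analogue of the Kalai--Kleitman bound. For fixed~$k$ and growing~$q$ we have $m = O(q)$, $\Delta = O(q^{k+4})$, and $1/\delta = O(q^{k+7})$. Since~$k$ is arbitrary, neither~$\Delta$ nor~$1/\delta$ in Theorem~\ref{thm:arrangement} can be replaced by its $(1-\e)$-th power, whatever polynomial in~$m$ and $\log \Delta$ one allows in exchange.

We point out three limitations. Our theorems count pivots and make no claim about running time, since optimizing over these hulls is NP-hard in general. We do not claim that the exponents of~$m$ and~$n$, or those of~$\Delta$ in Theorem~\ref{thm:mixed}, are optimal. Finally, the results do not decide the polynomial Hirsch conjecture, because the polytopes of Theorem~\ref{thm:lower} have many facets.

\paragraph{Organization of the paper} Section~\ref{sec:algo} presents the algorithm, and Section~\ref{sec:degeneracy} shows that it is well defined on degenerate polyhedra. Section~\ref{sec:outline} explains the ideas of the analysis and their origins. In Section~\ref{sec:parameters} we introduce two parameters of a polyhedron and bound them for our hulls. The upper bounds are proved in Section~\ref{sec:analysis} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:numbers} supplies an arithmetic lemma.

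\section{The Shadow Vertex Algorithm}
\label{sec:algo}

We write $[n] = \SET{1, \ldots, n}$. The Euclidean norm is $\|\cdot\|$, the unit ball of~$\RR^n$ is~$\BB$, and its volume is~$\beta_n$. A \emph{basis} is a set $B \subseteq [m]$ of indices of~$n$ linearly independent rows, and~$A_B$ is the corresponding submatrix. A \emph{dyadic interval} is an interval $[2^k, 2^{k+1})$ with $k \in \ZZ$.

Let $Q \subseteq \RR^n$ be a pointed polyhedron, not necessarily of full dimension. Objectives are always maximized. By~$\Sigma$ we denote the convex cone of objectives that are bounded from above on~$Q$. The \emph{normal cone}~$\Gamma_F$ of a face~$F$ consists of the objectives for which all points of~$F$ are optimal. It is closed and has dimension $n - \dim F$. An \emph{edge} is a bounded face of dimension one. For an edge~$e$ we fix a unit vector~$g_e$ parallel to it, so that $\Gamma_e \subseteq g_e^\perp$.

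\subsection{Shadow Vertex Pivot Rule}

Given objectives $w_0, c \in \Sigma$, the shadow vertex pivot rule keeps track of the optimum of $w_0 + tc$ while~$t$ grows from~$0$ to~$\infty$. It starts at the optimum of~$w_0$ and traverses the edge~$e$ when the ray $\SET{w_0 + tc : t \geq 0}$ crosses~$\Gamma_e$. The vertices it visits lie on the boundary of the projection of~$Q$ onto the plane spanned by~$w_0$ and~$c$, which explains the name (see~\cite{Borgwardt87}). We denote the resulting path by $R(w_0, c)$.

\subsection{Our Algorithm}

Brunsch and R\"oglin draw random objectives from the normal cones of the two given vertices. Our normal cones may be too thin to hold a useful amount of randomness. Like Dadush and H\"ahnle~\cite{DadushH16}, we therefore route the path through a random intermediate objective.

\begin{algorithm}[h]
\caption{Shadow Vertex Algorithm}
\label{alg:sv}
\begin{algorithmic}[1]
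\STATE For $i = 1, 2$ choose any objective~$c_i$ whose unique optimum is the given vertex~$x_i$.
\STATE Choose a vector~$w$ with $w + \BB \subseteq \Sigma$. If~$Q$ is bounded, take $w = 0$.
\STATE Draw~$w_0$ uniformly at random from $w + \BB$.
\STATE Follow $R(w_0, c_1)$ backwards from~$x_1$ to the optimum of~$w_0$.
\STATE Follow $R(w_0, c_2)$ from there to~$x_2$.
\end{algorithmic}
\end{algorithm}

For unbounded~$Q$ the vector~$w$ is provided by Lemma~\ref{lemma:delta}. Our bounds hold for every choice of~$c_1$ and~$c_2$. In fact~$c_2$ can be any objective in~$\Sigma$, and then the last step ends at an optimum of~$c_2$ that need not be known in advance. This step improves~$c_2$ with every pivot. One cannot ask the same of the whole path: Black~\cite{Black26} constructed lattice polytopes in $[0,3]^n$ on which all improving paths from some vertex to the optimum are exponentially long.

\section{Degeneracy}
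\label{sec:degeneracy}

Hulls are usually highly degenerate, and perturbing~$b$ does not make them simple. No perturbation is needed, because the algorithm is defined in terms of faces rather than bases.

\begin{lemma}
\label{lemma:generic}
Let $c \in \Sigma$. With probability one, $R(w_0, c)$ is a path along edges of~$Q$ from the unique optimum of~$w_0$ to an optimum of~$c$, and~$c$ increases strictly along it. Its edges are exactly the edges~$e$ with $c^\T g_e \neq 0$ for which~$\Gamma_e$ meets the ray $\SET{w_0 + tc : t \geq 0}$.
\end{lemma}

\begin{proof}
Almost surely~$w_0$ has a unique optimum and lies in the interior of~$\Sigma$. Then the whole ray lies in the interior of~$\Sigma$, so all its objectives have bounded optimal faces. The ray meets~$\Gamma_F$ if and only if $w_0 \in \Gamma_F - \RR_{\geq 0}\, c$. This set has measure zero if $\dim F \geq 2$, and also if~$F$ is an edge with $c^\T g_F = 0$. Almost surely none of these finitely many events occurs. For every other edge~$e$ the ray meets~$g_e^\perp$ at most once.

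Hence the optimal face is a vertex for all but finitely many~$t$, and it is an edge for the remaining values. Since normal cones are closed, the optimal vertex is constant between two such values, and the vertices just before and just after such a value belong to the optimal edge. The objective difference of the two endpoints is affine in~$t$ and changes sign there. So the optimum moves to the endpoint with the larger value of~$c$. Dividing the objective by~$t$ and letting $t \to \infty$ shows that the last vertex maximizes~$c$.
\end{proof}

\section{Outline of the Analysis}
\label{sec:Outline}
\label{sec:outline}

By Lemma~\ref{lemma:generic} we have to count the cones~$\Gamma_e$ that a random ray crosses. As in~\cite{DadushH16}, we do so by bounding their total area. The bound in~\cite{DadushH16} charges each such cone to the volume of a wide neighboring cone, which is not possible here.

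Instead we return to the central step of Brunsch and R\"oglin~\cite[Lemma~9]{BrunschR13}. They move the objective in the direction of the normal of a tight constraint and observe that the current vertex remains optimal. For a hyperplane that passes through the interior of~$Q$ this is false, but a weaker statement survives: as the objective moves along the normal, the optimum changes sides at most once. Thresholds of this kind also underlie the isolation lemma and its smoothed versions~\cite{MulmuleyVV87, BeierV06}. It follows that the cones~$\Gamma_e$ of all edges that leave a fixed halfspace have disjoint projections along its normal. If every edge leaves one of a few halfspaces at a steep angle, then the total area is small. The halfspaces need not be valid for~$Q$, so the hyperplanes of the arrangement can play the role that the facets play in~\cite{BrunschR13}.

This bounds the number of pivots per unit of length, but the ray is infinite. We therefore group the edges by the order of magnitude of $|c^\T g_e|$. If this quantity is about~$\rho$, then the ray approaches~$\Gamma_e$ at speed~$\rho$ and can reach it only for $t = O(1/\rho)$. Every group thus contributes the same polynomial amount. It remains to count the nonempty groups, although~$b$ and~$c$ are arbitrary real vectors. Here we use that all edge directions are small integer combinations of a few fixed real numbers. Such combinations have only polynomially many orders of magnitude, by an argument of Goemans (see~\cite{Radzik98}) in the spirit of Frank and Tardos~\cite{FrankT87}.

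\section{The Parameters}
\label{sec:parameters}

The two properties used in the outline are formalized as follows.

\begin{definition}
\label{def:parameters}
Let $Q \subseteq \RR^n$ be a pointed polyhedron.
\begin{enumerate}
\item A closed halfspace $G = \SET{x : a^\T x \leq \alpha}$ \emph{cuts} an edge~$e$ if it contains exactly one endpoint of~$e$. We set $\sin(e, G) = |a^\T g_e| / \|a\|$. For $\sigma > 0$, a finite family~$\G$ of closed halfspaces is \emph{$\sigma$-transversal} for~$Q$ if every edge~$e$ satisfies
\[
  \sum_{G \in \G \,:\, G \text{ cuts } e} \sin(e, G) \geq \sigma .
\]
\item The edges of~$Q$ are \emph{$(N, U)$-generated} if there is a vector $p \in \RR^N$ such that every edge is parallel to a nonzero vector~$Yp$, where $Y \in \ZZ^{n \times N}$ has entries of absolute value at most~$U$.
\end{enumerate}
\end{definition}

We use two facts from~\cite[Lemma~5]{BrunschR13}. First, for a real matrix~$A$ of rank~$n$, the number $1/\delta(A)$ is the largest norm of a column of $\hat{A}_B^{-1}$ over all bases~$B$, where~$\hat{A}$ has the normalized rows $\hat{a}_j = a_j/\|a_j\|$. Second, if~$A$ is integral with entries of absolute value at most~$\Delta_1$, then $1/\delta(A) \leq n \Delta_1 \Delta$.

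Let~$A_0$ be an $n \times n$ submatrix of~$A$ whose determinant has the largest absolute value. The change of coordinates in our theorems is $x \mapsto A_0 x$, as in~\cite{EkbataniNV22, Bludov25}. It replaces~$Q$ by the polyhedron~$A_0 Q$, which has the same graph, and~$A$ by $A' = A A_0^{-1}$.

\begin{lemma}
\label{lemma:delta}
Let~$B$ be a basis. The first two claims hold for every real matrix~$A$ of rank~$n$.
\begin{enumerate}
\item \label{claim:basis} Every $g \in \RR^n$ satisfies $\sum_{j \in B} |\hat{a}_j^\T g| \geq \delta \|g\|$.
\item \label{claim:w} If there are signs $s_j \in \SET{-1, 1}$ with $s_j a_j \in \Sigma$ for all $j \in B$, then there is a vector~$w$ with $w + \BB \subseteq \Sigma$ and $\|w\| \leq n/\delta$.
\item \label{claim:coordinates} The rows of~$A'$ have norm at most~$\sqrt{n}$, the columns of $(A'_B)^{-1}$ have norm at most $\sqrt{n}\Delta$, and $\delta(A') \geq 1/(n\Delta)$.
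\end{enumerate}
\end{lemma}

\begin{proof}
Let~$m_j$, $j \in B$, be the columns of~$\hat{A}_B^{-1}$. They have norm at most~$1/\delta$. Claim~\ref{claim:basis} follows from $g = \sum_{j \in B} (\hat{a}_j^\T g)\, m_j$.

For Claim~\ref{claim:w} let $w = \frac{1}{\delta} \sum_{j \in B} s_j \hat{a}_j$. Every $z \in \BB$ equals $\sum_{j \in B} (m_j^\T z)\, \hat{a}_j$, and $|m_j^\T z| \leq 1/\delta$. So $w + z$ is a nonnegative combination of the vectors~$s_j \hat{a}_j$.

By Cramer's rule each entry of $A A_0^{-1}$ is an $n \times n$ sub-determinant of~$A$ divided by $\det A_0$, and hence at most~$1$ in absolute value. Likewise each entry of $(A'_B)^{-1} = A_0 A_B^{-1}$ is at most $\Delta/|\det A_B| \leq \Delta$ in absolute value. Normalizing the rows of~$A'_B$ multiplies the columns of its inverse by at most~$\sqrt{n}$. This proves Claim~\ref{claim:coordinates}.
\end{proof}

\begin{lemma}
\label{lemma:arrangement}
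Let~$X$ be a set of vertices of the arrangement $(A,b)$ and let $Q = \conv(X)$. Then~$Q$ has a $\delta$-transversal family of at most~$2m$ halfspaces, and its edges are $(m, 2\Delta^2)$-generated. The polytope~$A_0 Q$ has a $\frac{1}{n\Delta}$-transversal family of at most~$2m$ halfspaces, and its edges are $(m, 2n\Delta^3)$-generated.
\end{lemma}

\begin{proof}
We may assume that no equation is listed twice, even up to scaling. Take the halfspaces $a_j^\T x \leq b_j$ and $a_j^\T x \geq b_j$ for $j \in [m]$. Let~$e$ be an edge with endpoints $u, v \in X$, and let~$B$ be a basis with $A_B u = b_B$. For $j \in B$ both halfspaces contain~$u$. If $a_j^\T(v - u) \neq 0$, then one of them does not contain~$v$ and so cuts~$e$. By Claim~\ref{claim:basis} of Lemma~\ref{lemma:delta} the sines add up to at least~$\delta$. The same argument applies to $A_0 Q$ and~$A'$, with $\delta(A') \geq 1/(n\Delta)$.

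By Cramer's rule $D_u u = Y_u b$, where $D_u = |\det A_B| \leq \Delta$ and~$Y_u$ is an integer matrix with entries of absolute value at most~$\Delta$. The same holds for~$v$. Hence $D_u D_v (v - u) = (D_u Y_v - D_v Y_u)\, b$, and the matrix on the right has entries of absolute value at most~$2\Delta^2$. Multiplying by~$A_0$ increases this bound by a factor of at most~$n\Delta$.
\end{proof}

For the rest of this section let~$S$, $K$, and~$Q$ be as in Theorem~\ref{thm:mixed}. We append the~$n$ unit vectors to~$A$ as rows with right-hand side~$0$, and we choose~$A_0$ afterwards. This at most doubles~$m$, does not change~$\Delta$, and keeps~$S$ a union of cells.

A vertex of~$Q$ need not be a vertex of the arrangement. The next lemma shows that it is still determined by two bases. Its last claim is a variant of the proximity theorem of Cook et al.~\cite{CookGST86}.

\begin{lemma}
\label{lemma:vertices}
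The set~$Q$ is a pointed polyhedron, and every vertex~$u$ of~$Q$ lies in~$S_K$. Moreover:
\begin{enumerate}
\item \label{claim:tight} There is a basis~$B$ in which every row either satisfies $a_j^\T u = b_j$ or is the unit vector of a coordinate in~$K$.
\item \label{claim:near} There is a basis~$B'$ with $|a_j^\T u - b_j| < \Delta$ for all $j \in B'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We recall the argument of Meyer~\cite{Meyer74}, which does not need~$b$ to be rational. Write a nonempty cell $C \subseteq S$ as $P_0 + \cone(d_1, \ldots, d_r)$ with a polytope~$P_0$ and integer vectors~$d_i$, and let $P_1 = P_0 + \sum_i [0,1] d_i$. Then $C_K = (P_1)_K + \sum_i \ZZ_{\geq 0}\, d_i$, and~$(P_1)_K$ is a finite union of polytopes. Thus $\conv(C_K)$ is the convex hull of a finite subset of~$C_K$ plus $\cone(d_1, \ldots, d_r)$. The closed convex hull of finitely many such nonempty sets is the convex hull of all these finite subsets plus the sum of all these cones. Hence~$Q$ is a polyhedron with vertices in~$S_K$. It contains no line because~$S$ is confined.

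Let $C \subseteq S$ be a cell that contains~$u$. As~$u$ is a vertex of~$Q$, there is no $d \neq 0$ with $u \pm d \in C_K$. If the rows named in Claim~\ref{claim:tight} had rank less than~$n$, then any sufficiently short nonzero vector orthogonal to them would be such a~$d$.

Suppose that the rows with $|a_j^\T u - b_j| < \Delta$ have rank less than~$n$. Choose $n-1$ linearly independent rows of~$A$ whose span contains them, and let~$d$ be the vector of their signed maximal minors. Then~$d$ is integral, nonzero, and orthogonal to this span. For every row, $a_i^\T d$ is an $n \times n$ determinant formed from rows of~$A$, so $|a_i^\T d| \leq \Delta$. Each inequality of~$C$ thus either is unaffected by~$d$ or has slack at least~$\Delta$ at~$u$. Hence $u \pm d \in C_K$, a contradiction.
\end{proof}

\begin{lemma}
\label{lemma:mixed}
The polyhedron~$A_0 Q$ has a $\frac{1}{n^2\Delta}$-transversal family of $O(mn\Delta^2)$ halfspaces, and its edges are $(2m+1, 4n^3\Delta^6)$-generated.
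\end{lemma}

\begin{proof}
Let $h = 1/(n\Delta)$. We take the images under~$A_0$ of the halfspaces
\[
  a_j^\T x \geq b_j \qquad \text{and} \qquad a_j^\T x \leq b_j + \ell h
  \qquad (j \in [m], \ \ell \in \ZZ, \ |\ell| \leq n\Delta^2).
\]
Let~$u$ and~$v$ be the endpoints of an edge of~$Q$, let $g = v - u$, and let~$B$ and~$B'$ be the bases that Lemma~\ref{lemma:vertices} provides for~$u$. In the new coordinates, the sine between this edge and a halfspace of row~$j$ is $|a_j^\T g| / (\|a'_j\| \|A_0 g\|)$, where~$a'_j$ is the $j$-th row of~$A'$.

Suppose first that $g_k = 0$ for all $k \in K$. Then every $j \in B$ with $a_j^\T g \neq 0$ satisfies $a_j^\T u = b_j$, so one of the halfspaces of row~$j$ cuts the edge. By Claims~\ref{claim:basis} and~\ref{claim:coordinates} of Lemma~\ref{lemma:delta} the sines add up to at least $1/(n\Delta)$.

Otherwise $|g_k| \geq 1$ for some $k \in K$. Choose $j \in B'$ such that $|a_j^\T g|$ is largest. The entries of~$A_{B'}^{-1}$ are at most~$\Delta$ in absolute value, so $1 \leq |g_k| \leq n\Delta\, |a_j^\T g|$, that is, $|a_j^\T g| \geq h$. The number $a_j^\T u$ lies strictly between $b_j - \Delta$ and $b_j + \Delta$, and the thresholds $b_j + \ell h$ divide this interval into steps of length~$h$. Hence one of the halfspaces of row~$j$ cuts the edge. Claim~\ref{claim:coordinates} of Lemma~\ref{lemma:delta} gives $\|A_0 g\| \leq n \cdot \sqrt{n}\Delta \cdot |a_j^\T g|$ and $\|a'_j\| \leq \sqrt{n}$. So its sine is at least $1/(n^2\Delta)$.

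For the second statement let $\bar{b} = \lfloor b \rfloor \in \ZZ^m$ and $p = (b, \bar{b}, 1) \in \RR^{2m+1}$. Let $D' = |\det A_{B'}|$ and $E' = D' A_{B'}^{-1}$. The matrix~$E'$ is integral with entries of absolute value at most~$\Delta$, and
\[
  D' u = E' \bar{b}_{B'} + r, \qquad \text{where} \quad r = E'(A_{B'} u - \bar{b}_{B'}).
\]
We have $\|r\|_\infty \leq n\Delta(\Delta + 1) \leq 2n\Delta^2$. For $k \in K$ the entry~$r_k$ is an integer, because $u_k$ and $E' \bar{b}_{B'}$ are integral. Thus $D' u_k$ is a combination of the entries of~$p$ with integer coefficients of absolute value at most~$2n\Delta^2$. The same is true of $D' a_j^\T u = D' b_j$ for every row that is tight at~$u$. So it is true of every entry of $D' A_B u$. Multiplying by the integer matrix $|\det A_B| \cdot A_B^{-1}$ gives $D_u u = Y_u p$, with a positive integer $D_u \leq \Delta^2$ and an integer matrix~$Y_u$ with entries of absolute value at most $2n^2\Delta^3$. The same holds for~$v$. Therefore $A_0 g$ is parallel to $A_0 (D_u Y_v - D_v Y_u)\, p$, and this matrix has entries of absolute value at most $4n^3\Delta^6$.
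\end{proof}

\section{Analysis}
\label{sec:analysis}

In this section~$Q$ is any pointed polyhedron with a $\sigma$-transversal family~$\G$ of~$M$ halfspaces, and~$w$ and~$w_0$ are as in Algorithm~\ref{alg:sv}. For an edge~$e$ and $y \in \RR^n$ let
\[
  s_e(y) = \vol_{n-1}\big( \Gamma_e \cap (y + \BB) \big).
\]
We first bound the total area of these cones in a unit ball.

\begin{lemma}
\label{lemma:area}
For every $y \in \RR^n$ we have $\sum_e s_e(y) \leq \beta_{n-1} M / \sigma$.
\end{lemma}

\begin{proof}
Fix $G = \SET{x : a^\T x \leq \alpha} \in \G$ with $\|a\| = 1$, and let~$\pi$ be the orthogonal projection onto~$a^\perp$. Let~$e$ and~$e'$ be distinct edges that are cut by~$G$. We claim that $\pi(\Gamma_e) \cap \pi(\Gamma_{e'})$ has $(n-1)$-dimensional measure zero.

Suppose that $z \in \Gamma_e$ and $z + \gamma a \in \Gamma_{e'}$ for some $\gamma > 0$. Let~$x$ be the endpoint of~$e$ outside~$G$, and let~$x'$ be the endpoint of~$e'$ inside~$G$. Adding the optimality conditions
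\[
  z^\T x \geq z^\T x' \qquad \text{and} \qquad (z + \gamma a)^\T x' \geq (z + \gamma a)^\T x
\]
yields $a^\T x' \geq a^\T x$. This contradicts $a^\T x' \leq \alpha < a^\T x$. The case $\gamma < 0$ is symmetric. Thus $\pi(\Gamma_e) \cap \pi(\Gamma_{e'}) = \pi(\Gamma_e \cap \Gamma_{e'})$. The cone $\Gamma_e \cap \Gamma_{e'}$ is the normal cone of a face of dimension at least two, and the claim follows.

On the hyperplane~$g_e^\perp$ the map~$\pi$ multiplies $(n-1)$-dimensional volumes by $|a^\T g_e| = \sin(e, G)$. The set $\pi(y + \BB)$ is a unit ball of dimension $n - 1$. Hence
\[
  \sum_{e \,:\, G \text{ cuts } e} \sin(e, G) \cdot s_e(y) \leq \beta_{n-1}.
\]
Sum this inequality over all $G \in \G$. On the left, every $s_e(y)$ then has a coefficient of at least~$\sigma$.
\end{proof}

Now fix $c \in \Sigma$ and set $\rho_e = |c^\T g_e|$. Let~$L(c)$ be the number of dyadic intervals that contain~$\rho_e$ for at least one edge~$e$.

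\begin{lemma}
\label{lemma:expectation}
The expected length of $R(w_0, c)$ is at most $2(1 + \|w\|) \cdot \sqrt{n} \cdot \frac{M}{\sigma} \cdot L(c)$.
\end{lemma}

\begin{proof}
Let $W = 1 + \|w\|$, so that $\|w_0\| \leq W$. By Lemma~\ref{lemma:generic} only edges with $\rho_e > 0$ are traversed, and such an edge is traversed if and only if $w_0 + tc \in \Gamma_e$ for some $t \geq 0$. In this case $(w_0 + tc)^\T g_e = 0$, and hence $t = |w_0^\T g_e| / \rho_e \leq W/\rho_e$. The map $(z, t) \mapsto z - tc$ from $g_e^\perp \times \RR$ to~$\RR^n$ is a linear bijection that multiplies volumes by~$\rho_e$. Moreover, $z - tc \in w + \BB$ if and only if $z \in w + tc + \BB$. Therefore
\[
  \Pr[\,e \text{ is traversed}\,] = \frac{\rho_e}{\beta_n} \int_0^{W/\rho_e} s_e(w + tc) \, \mathrm{d}t .
\]
Consider the edges with $\rho_e \in [2^k, 2^{k+1})$. By Lemma~\ref{lemma:area} the sum of their probabilities is at most
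\[
  \frac{2^{k+1}}{\beta_n} \int_0^{W 2^{-k}} \sum_e s_e(w + tc) \, \mathrm{d}t
  \ \leq \ 2W \cdot \frac{\beta_{n-1}}{\beta_n} \cdot \frac{M}{\sigma} .
\]
The lemma follows from the standard estimate $\beta_{n-1}/\beta_n \leq \sqrt{(n+1)/(2\pi)} \leq \sqrt{n}$ by summing over the~$L(c)$ relevant values of~$k$.
\end{proof}

\begin{lemma}
\label{lemma:scales}
If the edges of~$Q$ are $(N, U)$-generated, then $L(c) = O(nN^2 \log^2(nNU))$ for every $c \in \RR^n$.
\end{lemma}

\begin{proof}
Let~$p$ be as in Definition~\ref{def:parameters}, and let~$Y_e$ be the matrix for the edge~$e$. Then $\rho_e = |c^\T Y_e p| / \|Y_e p\|$. We apply Lemma~\ref{lemma:goemans} from Section~\ref{sec:numbers}, with $H = \max\SET{U, n}$, to the numerators and to the denominators.

The number $c^\T Y_e p$ is a combination of the~$nN$ fixed reals~$c_i p_j$ with integer coefficients of absolute value at most~$U$. So the nonzero numerators meet $O(nN \log(nNU))$ dyadic intervals. The denominator is within a factor of~$\sqrt{n}$ of $\|Y_e p\|_\infty$, which equals $|y^\T p|$ for a row~$y^\T$ of~$Y_e$. So the denominators meet $O(N \log(nNU))$ dyadic intervals. Once the intervals of the numerator and of the denominator are fixed, the quotient lies in one of two dyadic intervals.
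\end{proof}

Applying Lemmas~\ref{lemma:expectation} and~\ref{lemma:scales} to~$c_1$ and~$c_2$ gives our general bound.

\begin{theorem}
\label{thm:general}
Let $Q \subseteq \RR^n$ be a pointed polyhedron that has a $\sigma$-transversal family of~$M$ halfspaces and whose edges are $(N, U)$-generated. Then the expected number of pivots of Algorithm~\ref{alg:sv} is
\[
  O\left( (1 + \|w\|) \cdot \frac{n^{3/2} M N^2}{\sigma} \cdot \log^2(nNU) \right).
\]
\end{theorem}

Some dependence on~$w$ is necessary, because unbounded polyhedra with $0/1$ vertices can have exponential diameter~\cite{Black26}.

\begin{proof}[Proof of Theorem~\ref{thm:arrangement}]
The hull is bounded, so $w = 0$. Insert the two sets of parameters from Lemma~\ref{lemma:arrangement} into Theorem~\ref{thm:general} and use $n \leq m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
By Lemma~\ref{lemma:vertices}, $Q$ is a pointed polyhedron. We run the algorithm on~$A_0 Q$. Lemma~\ref{lemma:mixed} gives $M/\sigma = O(mn^3\Delta^3)$, $N = O(m)$, and $\log U = O(\log(n\Delta))$. If~$S$ is bounded, then $w = 0$, and Theorem~\ref{thm:general} yields $O(\Delta^3 m^3 n^{9/2} \log^2(m\Delta))$. In general, since~$S$ is confined, there is a basis of~$A'$ whose rows are, up to sign, bounded from above on~$A_0 Q$. Claims~\ref{claim:w} and~\ref{claim:coordinates} of Lemma~\ref{lemma:delta} provide a vector~$w$ with $\|w\| \leq n^2\Delta$, which costs an additional factor of $O(n^2\Delta)$.
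\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
The polyhedron $\SET{x : Ax \leq b}$ is a confined cell. Among inequalities with the same row we keep only the strongest. An integer matrix of rank~$n$ whose $n \times n$ sub-determinants are at most~$\Delta$ in absolute value has $O(n^2\Delta^2)$ distinct rows~\cite{LeePSX23}. Hence we can apply Theorem~\ref{thm:mixed} with $m = O(n^2\Delta^2)$.
\end{proof}

\section{A Lower Bound}
\label{sec:lower}

Fix $k \geq 1$ and $q \geq 2$, and let $T = q^k$. We construct a polytope with $T + 1$ parallel layers in which edges join only equal or consecutive layers. We start with a sequence of vertices $\gamma(0), \ldots, \gamma(T)$ of a small arrangement such that one coordinate of~$\gamma(t)$ is the parabola $t(T - t)$. It is obtained by repeated folding, an idea familiar from~\cite{BenTalN01, Yarotsky17}. Then we replace each~$\gamma(t)$ by a cross-polytope whose radius follows this parabola. Strict concavity rules out long edges, much as in~\cite{Black26}.

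The coordinates are $z_0, \ldots, z_k$, $y_0, \ldots, y_{k-1}$, and~$v_{j,i}$ for $0 \leq j < k$ and $1 \leq i < q$. Their number is $n = kq + k + 1$. For $t \in [0, T]$ the point~$\gamma(t)$ is given by
\[
  z_j = \dist(t, 2q^j \ZZ), \qquad
  v_{j,i} = \max\SET{0, z_{j+1} - iq^j}, \qquad
  y_j = \frac{t(T - t) - z_j(q^j - z_j)}{q^j}.
\]
Note that $z_k = t$. The last formula gives $y_k = 0$, and we use this as a convention. For integers~$t$ we have $z_0 \in \SET{0, 1}$ and hence $y_0 = t(T - t)$. Consider the following $O(n)$ hyperplanes, where $0 \leq j < k$, $1 \leq i < q$, and $0 \leq \ell \leq q$:
\begin{align}
  & z_0 = 0, \qquad z_0 = 1, \label{eq:h1} \\
  & z_{j+1} - z_j = 2\ell q^j, \qquad z_{j+1} + z_j = 2\ell q^j, \label{eq:h2} \\
  & v_{j,i} = 0, \qquad z_{j+1} - v_{j,i} = iq^j, \label{eq:h3} \\
  & y_j = q y_{j+1} + (q - 1) z_{j+1} - 2 \textstyle\sum_{i=1}^{q-1} v_{j,i}. \label{eq:h4}
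\end{align}

\begin{lemma}
\label{lemma:curve}
For every integer $t \in [0, T]$ the point~$\gamma(t)$ is a vertex of the arrangement \eqref{eq:h1}--\eqref{eq:h4}. For every integer $t \in [1, T-1]$, all coordinates of $\gamma(t-1) - 2\gamma(t) + \gamma(t+1)$ have absolute value at most~$2$.
\end{lemma}

\begin{proof}
Fix~$j$ and write $h = q^j$ and $z = z_{j+1} \in [0, qh]$. Since $z \equiv \pm t \pmod{2h}$, we have $z_j = \dist(z, 2h\ZZ)$. So one of the equations~\eqref{eq:h2} holds for this~$j$. Clearly one equation of~\eqref{eq:h1} holds, and one of~\eqref{eq:h3} for each pair $(j, i)$.

To verify~\eqref{eq:h4}, choose $r \in \SET{0, \ldots, q-1}$ with $rh \leq z \leq (r+1)h$. Then $z_j(h - z_j) = (z - rh)((r+1)h - z)$, and therefore
\begin{align*}
  y_j - q y_{j+1}
  &= \frac{z(qh - z) - (z - rh)((r+1)h - z)}{h} \\
  &= (q - 1 - 2r) z + r(r+1) h
  \ = \ (q - 1) z - 2 \sum_{i=1}^{r} (z - ih).
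\end{align*}
This is~\eqref{eq:h4}. The~$n$ equations we have found determine first $z_0, \ldots, z_k$, then the~$v_{j,i}$, and then $y_{k-1}, \ldots, y_0$. Hence they are linearly independent.

The coordinates~$z_j$ and~$v_{j,i}$ are $1$-Lipschitz in~$t$, so their second differences are at most~$2$ in absolute value. On an interval $[rh, (r+1)h]$ we have $z_j(h - z_j) = (t - rh)((r+1)h - t)$, so~$y_j$ is affine there with slope $T/h - 2r - 1$. As~$y_j$ is continuous, its second differences at integers are~$0$ or~$-2$.
\end{proof}

For every coordinate $p \neq z_k$ with unit vector~$e_p$, and for every sign $s \in \SET{-1, 1}$, define the affine map
\[
  \Phi_{p,s}(x) = x + s n \cdot (y_0(x) + 1) \cdot e_p ,
\]
where $y_0(x)$ is the $y_0$-coordinate of~$x$. It is invertible because $1 + sn \neq 0$. Our arrangement consists of the images of the hyperplanes \eqref{eq:h1}--\eqref{eq:h4} under all these maps. For integers $t \in [0, T]$ let the \emph{layer}~$X_t$ consist of all points $\Phi_{p,s}(\gamma(t))$, and let $X = \bigcup_t X_t$. By Lemma~\ref{lemma:curve} all points of~$X$ are vertices of our arrangement.

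\begin{lemma}
\label{lemma:determinants}
The arrangement has $O(n)$ hyperplanes. It is described by an integer matrix with entries of absolute value at most~$2nq$ and with $\Delta \leq 4n^3 q (8q)^k$.
\end{lemma}

\begin{proof}
The map~$\Phi_{p,s}$ changes only those hyperplanes whose equation contains the coordinate~$p$. The equations \eqref{eq:h1}--\eqref{eq:h4} have $O(kq)$ nonzero coefficients in total, so there are $O(n)$ images.

Call the coefficient vectors of \eqref{eq:h1}--\eqref{eq:h4} \emph{base rows}. Their entries are at most~$q$ in absolute value. For $p \neq y_0$ the map~$\Phi_{p,s}$ turns a base row~$a$ into $a - s n a_p e_{y_0}$. For $p = y_0$ only equation~\eqref{eq:h4} with $j = 0$ is affected. After clearing the denominator, its $y_0$-entry is still~$1$ and its other entries are multiplied by $1 + sn$. So all entries are at most~$2nq$ in absolute value.

Now delete the column~$y_0$. Every row becomes a base row, except for two that become multiples of one base row, with factors of absolute value at most $n + 1$. A nonsingular square submatrix uses each base row at most once. Up to sign, each base row is a unit vector or a difference of two unit vectors, with $2k$ exceptions: $k$ rows from~\eqref{eq:h2} of $\ell_1$-norm~$2$, and $k$ rows from~\eqref{eq:h4} of $\ell_1$-norm at most~$4q$. Expand the determinant multilinearly by writing the exceptional rows as combinations of unit vectors. Each resulting matrix is totally unimodular, since each of its rows has at most one entry~$1$ and one entry~$-1$. Hence the sub-determinants that avoid the column~$y_0$ are at most $(n+1) \cdot 2^k (4q)^k$ in absolute value. Laplace expansion along the column~$y_0$ costs a further factor of at most $n \cdot 2nq$.
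\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bounds on~$m$ and~$\Delta$ are those of Lemma~\ref{lemma:determinants}, and $1/\delta \leq n \Delta_1 \Delta \leq 2n^2 q \Delta$.

The layer~$X_t$ consists of the points $\gamma(t) \pm n (t(T - t) + 1) e_p$ with $p \neq z_k$. It lies in the hyperplane $z_k = t$. In particular $\conv(X)$ has dimension~$n$ and has vertices in~$X_0$ and in~$X_T$. It suffices to show that the layers of the two endpoints of any edge differ by at most one.

Let $c \neq 0$ be an objective whose optimal face is the edge, and let $\mu = \max_{p \neq z_k} |c_p|$. If $\mu = 0$, then all optimal points lie in one layer. Otherwise consider
\[
  f(t) = \max_{x \in X_t} c^\T x = c^\T \gamma(t) + \mu n \cdot \big( t(T - t) + 1 \big).
\]
The coordinate $z_k = t$ has second difference~$0$. By Lemma~\ref{lemma:curve},
\[
  f(t-1) - 2f(t) + f(t+1) \leq 2(n-1)\mu - 2n\mu < 0 .
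\]
So~$f$ is strictly concave on $\SET{0, \ldots, T}$ and attains its maximum either once or at two consecutive values. Both endpoints of the edge lie in the corresponding layers.
\end{proof}

\section{Some Number Theory}
\label{sec:numbers}

The following lemma is a variant of a lemma of Goemans, which appears in~\cite{Radzik98} for coefficients in $\SET{-1, 0, 1}$. We need larger coefficients and a multiplicative tolerance, so we include the proof. The argument is the same.

\begin{lemma}
\label{lemma:goemans}
Let $p \in \RR^N$ and let $H \geq 2$ be an integer. Let~$V$ be a set of positive reals such that for every $v \in V$ there is a vector $y \in \ZZ^N$ with $\|y\|_\infty \leq H$ and
\[
  |y^\T p| / H \ \leq \ v \ \leq \ H \cdot |y^\T p| .
\]
Then~$V$ meets $O(N \log(NH))$ dyadic intervals.
\end{lemma}

\begin{proof}
Take~$r$ elements of~$V$ from distinct dyadic intervals and sort them in decreasing order. Keep only every $s$-th element, starting with the first, where $s = \lceil 3 \log_2 H \rceil + 1$. This leaves $v_1, \ldots, v_\ell$ with $\ell \geq r/s$ and $v_i \geq 2^{s-1} v_{i+1} \geq H^3 v_{i+1}$. Let $y_1, \ldots, y_\ell$ be the corresponding vectors, with signs chosen such that $y_i^\T p > 0$. Then
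\[
  y_i^\T p \ \geq \ v_i / H \ \geq \ H^2 v_{i+1} \ \geq \ H \cdot y_{i+1}^\T p .
\]
Hence the linear system
\[
  (y_i - H y_{i+1})^\T \xi \geq 0 \quad (1 \leq i < \ell), \qquad y_\ell^\T \xi = 1
\]
has the solution $\xi = p / (y_\ell^\T p)$. Its coefficients are integers of absolute value at most~$2H^2$. A minimal face of its solution set is an affine subspace defined by turning some of the constraints into equations. By Cramer's rule this face contains a point~$\xi$ with $\|\xi\|_\infty \leq N! \, (2H^2)^N$. For this point,
\[
  H^{\ell-1} \ \leq \ y_1^\T \xi \ \leq \ NH \cdot N! \, (2H^2)^N .
\]
Thus $\ell = O(N \log(NH) / \log H)$, and $r \leq s\ell = O(N \log(NH))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Balas85}
E.~Balas. On the facial structure of scheduling polyhedra. \emph{Mathematical Programming Study} 24:179--218, 1985.

\bibitem{BeierV06}
R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing} 35(4):855--881, 2006.

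\bibitem{BenTalN01}
A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research} 26(2):193--205, 2001.

\bibitem{Black23}
A.~E. Black. Small shadows of lattice polytopes. In \emph{Proc.\ SODA}, pages 1669--1679, 2023.

\bibitem{Black26}
A.~E. Black. Monotone diameters of lattice polytopes. arXiv:2609.08647, 2026.

\bibitem{Bludov25}
M.~Bludov, D.~Gribanov, M.~Klimenko, A.~Kupavskii, Z.~L\'angi, A.~Rogozin, and V.~Voronov. On the vertices of $\Delta$-modular polyhedra. arXiv:2506.12774, 2025.

\bibitem{Bonifas14}
N.~Bonifas, M.~Di~Summa, F.~Eisenbrand, N.~H\"ahnle, and M.~Niemeier. On sub-determinants and the diameter of polyhedra. \emph{Discrete \& Computational Geometry} 52:102--115, 2014.

\bibitem{Borgwardt87}
K.~H. Borgwardt. \emph{The Simplex Method: A Probabilistic Analysis}. Springer, 1987.

\bibitem{BrunschGR15}
T.~Brunsch, A.~Gro{\ss}wendt, and H.~R\"oglin. Solving totally unimodular LPs with the shadow vertex algorithm. In \emph{Proc.\ STACS}, 2015. arXiv:1412.5381.

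\bibitem{BrunschR13}
T.~Brunsch and H.~R\"oglin. Finding short paths on polytopes by the shadow vertex algorithm. In \emph{Proc.\ ICALP}, 2013. Lemma numbers refer to arXiv:1304.7235.

\bibitem{CookGST86}
W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Mathematical Programming} 34:251--264, 1986.

\bibitem{DadushH16}
D.~Dadush and N.~H\"ahnle. On the shadow simplex method for curved polyhedra. \emph{Discrete \& Computational Geometry} 56:882--909, 2016.

\bibitem{DelPiaM22}
A.~Del~Pia and C.~Michini. Short simplex paths in lattice polytopes. \emph{Discrete \& Computational Geometry} 67:503--524, 2022.

\bibitem{DyerF94}
M.~Dyer and A.~Frieze. Random walks, totally unimodular matrices, and a randomised dual simplex algorithm. \emph{Mathematical Programming} 64:1--16, 1994.

\bibitem{EisenbrandV17}
F.~Eisenbrand and S.~Vempala. Geometric random edge. \emph{Mathematical Programming} 164:325--339, 2017.

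\bibitem{EkbataniNV22}
F.~Ekbatani, B.~Natura, and L.~A. V\'egh. Circuit imbalance measures and linear programming. In \emph{Surveys in Combinatorics 2022}. arXiv:2108.03616.

\bibitem{FrankT87}
A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica} 7:49--65, 1987.

\bibitem{KalaiK92}
G.~Kalai and D.~J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. \emph{Bulletin of the American Mathematical Society} 26:315--316, 1992.

\bibitem{KelnerN07}
J.~A. Kelner and E.~Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. In \emph{Proc.\ FOCS}, 2007.

\bibitem{KleinschmidtO92}
P.~Kleinschmidt and S.~Onn. On the diameter of convex polytopes. \emph{Discrete Mathematics} 102:75--77, 1992.

\bibitem{LeePSX23}
J.~Lee, J.~Paat, I.~Stallknecht, and L.~Xu. Polynomial upper bounds on the number of differing columns of $\Delta$-modular integer programs. \emph{Mathematics of Operations Research} 48, 2023. arXiv:2105.08160.

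\bibitem{Meyer74}
R.~R. Meyer. On the existence of optimal solutions to integer and mixed-integer programming problems. \emph{Mathematical Programming} 7:223--235, 1974.

\bibitem{MulmuleyVV87}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica} 7:105--113, 1987.

\bibitem{Naddef89}
D.~Naddef. The Hirsch conjecture is true for $(0,1)$-polytopes. \emph{Mathematical Programming} 45:109--110, 1989.

\bibitem{Radzik98}
T.~Radzik. Fractional combinatorial optimization. In \emph{Handbook of Combinatorial Optimization}, volume~1, pages 429--478. Kluwer, 1998.

\bibitem{Yarotsky17}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94:103--114, 2017.

\end{thebibliography}

\end{document}
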